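# Sharp Worst-Case Error and Dimension-Free Storage for Compressed Coordinate Descent Full Configuration Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the compressed form of Coordinate Descent Full Configuration Interaction (CDFCI) studied by Li and Wu. The ground-state energy $\lambda$ is assumed simple and negative, and the initial objective value is assumed to lie below every nonminimal critical value. We bound the eigenvalue error for an arbitrary ground state. Over all matrices with energy $\lambda$, gap at least $\gamma$ and at most $d\ge3$ off-diagonal nonzeros per row, the bound is sharp within a factor $2+o(1)$ for every summable decay envelope, as the threshold $\tau$ tends to $0$. For an envelope proportional to $e^{-Pj}$, the worst-case error is asymptotic to $d^2\tau^2\log(1/\tau)/(P|\lambda|\gamma)$. The $O(\tau^2)$ estimate of Li and Wu needs a stronger hypothesis than the one stated, and under that hypothesis we remove its dependence on the support size. Without any decay assumption, we prove that a run from a fixed sparse start stores $O(\tau^{-2}\log^6(1/\tau))$ entries. The constant depends on the largest absolute row sum and the initial energy margin, but not on the dimension.

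## 1. Introduction

In a basis of Slater determinants, the ground-state problem of Full Configuration Interaction (FCI) is the eigenvalue problem $Hc=\lambda c$ for a sparse symmetric matrix. Its dimension $n$ is usually so large that a single dense vector cannot be stored. A useful analysis of an FCI solver should therefore have constants independent of $n$.

CDFCI [13] minimizes $\|H+xx^\top\|_F^2$ by greedy coordinate descent, building on [8]. To save memory, it admits a new determinant only when a single contribution to it exceeds a threshold $\tau$. Heat-bath configuration interaction [6] uses a similar test.

The closest earlier work is that of Li and Wu [9]. They study local linear convergence of the compressed iteration to the ground state of a $k\times k$ principal submatrix. When the sorted entries of $c$ decay exponentially, their main result [9, Theorem 3.13] states that the eigenvalue error satisfies

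$$
\Delta\lambda<\frac{4m\,n_z^2\sqrt{k}\,Q\,\tau^2}{|\lambda|\operatorname{gap}(H)}. \tag{1.1}
$$

Here $n_z$ is the row sparsity, $Q$ depends on the decay parameters, and $m\ge1$ is bounded in terms of $Q$. The number $k$ depends on $\tau$, and their only bound for it is $k\le n$. Their convergence rate involves an $\ell^1$ convexity constant, which is $O(1/n)$ for bounded $H$.

Guarantees are also known for other sparse eigensolvers. These include adaptive schemes with coarsening [2], stochastic power iterations [10], and the truncated power method [14], for which dimension-independent bounds were obtained in [1, 5]. Those methods control the size of the iterate by design, and for rapidly decaying $c$ their storage bounds can be smaller than ours. CDFCI never removes a selected determinant, so its storage has to be deduced from the whole trajectory. It is also shown in [5] that submatrix selection can fail if the first Ritz value does not pass the second eigenvalue. Our condition on the starting point excludes this situation.

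We determine the worst-case compression error and remove the dimension from the convergence theory. Under Assumptions 3.1 and 3.2, which allow a larger set of starting points than [9], the contributions are as follows.

1. We bound $\Delta\lambda$ explicitly for every $\tau>0$ and every ground state (Theorem 3.7). For $d\ge3$ and any summable decay envelope, the bound is asymptotically sharp within a factor $2$ over matrices of unrestricted norm. For exponential envelopes its leading constant is exact (Theorem 3.9).

2. We show that (1.1) can fail under its stated hypotheses, even for matrices of bounded norm (Remark 3.11). Under the additional inequality used in its proof, we replace $4m\sqrt kQ$ by $1.04\min\{k,Q^2\}$.

3. For fixed sparsity $d\ge3$, fixed spectral bounds and a largest coefficient bounded below, we find the optimal power of $\tau$ with no decay assumption (Corollary 3.8 and Theorem 3.10).

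4. For bounded absolute row sums, we bound the storage and the convergence rate independently of $n$ (Theorem 3.6). The exponent $2$ in the storage bound cannot be replaced by a smaller absolute constant.

Section 2 describes the iteration, and Section 3 states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Preliminaries on CDM and Compression

### 2.1. Notation and Sparsity Structure

Let $H\in\mathbb R^{n\times n}$ be symmetric, with $n\ge2$ and smallest eigenvalue $\lambda=-a<0$. Choose $c$ with $Hc=\lambda c$ and $\|c\|^2=a$. Unmarked norms are Euclidean. We write $|c|_{(1)}\ge|c|_{(2)}\ge\cdots$ for the sorted magnitudes of $c$.

Each row of $H$ has at most $d\ge1$ nonzero off-diagonal entries, so one may take $d\le n_z$. Put $h=\max_i\sum_j|H_{ij}|$. The entrywise absolute value $|H|$ has operator norm at most $h$ on both $\ell^1$ and $\ell^2$.

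Let $A=H-\lambda I$, let $f(x)=\|H+xx^\top\|_F^2$, and let $R(x)$ be the Rayleigh quotient of $H$. We work with

$$
F(x):=f(x)-f(c)=2x^\top Ax+(\|x\|^2-a)^2=a^2-R(x)^2+(\|x\|^2+R(x))^2 \tag{2.1}
$$

and with $g(x):=\frac14\nabla F(x)=Hx+\|x\|^2x$.

### 2.2. Coordinate Descent with Compression

The algorithm keeps an iterate $x^l$, a set $S_l$ of stored indices, and an approximation $b^l$ of $Hx^l$ supported in $S_l$. The set $V_l\subseteq S_l$ consists of the initial support and all indices selected so far.

Initially $V_0=\operatorname{supp}x^0$ and $b^0=Hx^0$ on $S_0$. The set $S_0$ may be any set that contains $V_0$ and every $j$ with $\max_i|H_{ji}x^0_i|>\tau$. Step $l$ is as follows, with ties broken arbitrarily.

1. Select $i=i_l\in S_l$ maximizing $|\tilde g^l_i|$, where $\tilde g^l=b^l+\|x^l\|^2x^l$.
2. Replace $x^l_i$ by a global minimizer $\alpha$ of $f$ along that coordinate. Set $V_{l+1}=V_l\cup\{i\}$ and recompute $b_i^{l+1}=(Hx^{l+1})_i$.
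3. Add $(\alpha-x_i^l)H_{ji}$ to $b_j$ for every $j\in S_l\setminus\{i\}$. An index $j\notin S_l$ becomes stored exactly when $|\alpha H_{ji}|>\tau$, and then $b^{l+1}_j=\alpha H_{ji}$.

This is the iteration of [9], with the stored set and the recomputation of $b_i$ made explicit as in [13]. The proofs are unchanged if a new entry starts at $(\alpha-x_i^l)H_{ji}$ instead. We do not analyze the variant in [13] that tests increments and searches only the neighbors of the previous index.

Write

$$
V=\bigcup_lV_l,\qquad S=\bigcup_lS_l,\qquad k=|V|\le K=|S|,\qquad F_l=F(x^l),\qquad \delta_l=F_l-F_{l+1}\ge0 .
$$

## 3. Main Theoretical Results

We first treat convergence and storage, then the error at the limit, and finally the sharpness of the bounds. Two assumptions are in force throughout.

**Assumption 3.1.** The eigenvalue $\lambda=-a<0$ is simple, and all other eigenvalues are at least $\lambda+\gamma$, where $\gamma>0$.

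**Assumption 3.2.** For some $a_0>\max\{a-\gamma,0\}$ we have $F_0\le a^2-a_0^2$.

Put $\gamma_0=\gamma-a+a_0>0$ and $\kappa=\min\{a_0,\gamma_0\}$. The letter $C$ denotes constants that depend only on an upper bound for $h$ and a lower bound for $\kappa$. Note that $\kappa\le a\le h$ and $\kappa\le\gamma\le2h$.

When $\gamma$ is the exact gap, Assumption 3.2 says that $f(x^0)$ is below every nonminimal critical value. For the single determinant $x^0=\sqrt{-H_{11}}\,e_1$, it asks only that $H_{11}<\min\{\lambda+\gamma,0\}$.

The starting points of [9] also qualify. They lie in sets $D^\pm$, defined as follows: take the ball of radius $\min\{2a,\gamma\}/(30\sqrt a)$ about $\pm c$, and keep the points at which $F$ does not exceed its minimum on the boundary. Evaluating $F$ at the boundary point nearest the origin gives $F_0\le\min\{2a,\gamma\}^2/225$. For these starts one can therefore take

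$$
a_0\gamma_0\ge0.97\,a\gamma. \tag{3.1}
$$

### 3.1. Linear Convergence and Storage

The argument has three steps: estimates for one iteration, estimates on coordinate subspaces, and a bound on the largest value that each coordinate ever takes.

Call step $l$ a *first visit* if $i_l\notin V_l$, and a *revisit* otherwise. Let $\eta_l=\max_{j\in V_l}|g_j(x^l)|$. Let $d_j\le d$ be the number of $i\in V\setminus\{j\}$ with $H_{ji}\ne0$.

**Lemma 3.3.**

(a) We have $b_j^l=(Hx^l)_j$ for $j\in V_l$, and $|b_j^l-(Hx^l)_j|\le d_j\tau$ for $j\notin V_l$. In particular, $\eta_l=|g_{i_l}(x^l)|=\|\tilde g^l\|_\infty$ at every revisit.

(b) With $i=i_l$,

$$
g_i(x^l)^2\le4h\delta_l,\qquad |g_i(x^l)|\,\big||x_i^{l+1}|-|x_i^l|\big|\le\delta_l .
$$

If $\delta_l=0$, then $|x_i^{l+1}|=|x_i^l|$.

For $W\supseteq V_0$, let $\mu_W$ be the smallest eigenvalue of $H_{WW}$. Let $y_W$ be a corresponding eigenvector, extended by zero, with $\|y_W\|^2=-\mu_W$. Thus $F(y_W)=a^2-\mu_W^2$.

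**Lemma 3.4.** We have $\mu_W\le-a_0$, and the other eigenvalues of $H_{WW}$ are at least $\lambda+\gamma\ge\mu_W+\gamma_0$. If $x$ is supported in $W$ and $F(x)\le a^2-a_0^2$, then

$$
\frac\kappa3\min_\pm\|x\pm y_W\|^2\le F(x)-F(y_W)\le C\|g(x)_W\|^2 .
$$

A coordinate that is large only briefly can add entries to $S$ permanently. Bounds on individual iterates therefore do not control storage, and we need a maximal inequality.

**Lemma 3.5.** For every $T$ there are nonnegative vectors $u,v$ such that

$$
\max_{l\le T}|x^l_j|\le u_j+v_j\quad\text{for all }j,\qquad \|u\|_1\le C\sqrt K,\qquad \|v\|\le C\log^3(2K).
$$

**Theorem 3.6.** Under Assumptions 3.1 and 3.2, the following hold for every $\tau>0$.

(a) $K\le\max\{4|S_0|,\ C\tau^{-2}\log^6(2+\tau^{-1})\}$.

(b) The iterates converge to $y_V$ up to sign. As soon as $V_l=V$,

$$
F_{l+1}-F(y_V)\le\Big(1-\frac1{Ck}\Big)\big(F_l-F(y_V)\big).
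$$

(c) For every $l\ge0$,

$$
a\big(R(x^l)-\lambda\big)\le F_l\le C\sum_j\min\{c_j^2,d^2\tau^2\}+Ce^{-l/(CK)} .
$$

The sum in (c) is at least $\min\{a,\tau^2\}$, so it dominates after $CK\log(2+\tau^{-1})$ steps. The contraction in [9, Theorem 3.7] is stated for all steps. Its proof uses that $i_l$ maximizes the exact gradient over $V$, which is guaranteed only once $V_l=V$. Part (c) also covers the earlier steps.

### 3.2. Analysis of the Convergence Points

Let $\Delta\lambda=\mu_V-\lambda$, and let $z=c_{V^c}$ be the part of the ground state that is never selected. If $z=0$, then $\Delta\lambda=0$. For a vector or sequence $w$ and $t>0$, define

$$
\mathcal N_w(t)=\sum_j\min\{1,|w_j|/t\}.
$$

This counts the entries above $t$ fully and the smaller entries fractionally.

**Theorem 3.7.** Under Assumptions 3.1 and 3.2, for every $\tau>0$ and $z\neq0$,

$$
\Delta\lambda\le\frac{d^2\tau^2}{(a-\Delta\lambda)(\gamma-\Delta\lambda)}\,\min\Big\{k,\ \frac{\|z\|_1^2}{\|z\|^2},\ \mathcal N_c\Big(\frac{d\tau}{2\gamma}\Big)\Big\}.
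$$

The denominator $(a-\Delta\lambda)(\gamma-\Delta\lambda)$ is at least $a_0\gamma_0$.

The proof applies to any index set $V$ with $\mu_V\le-a_0$ and $|H_{ji}(y_V)_i|\le\tau$ for all $i\in V$, $j\notin V$. It therefore also covers the variational stage of heat-bath configuration interaction when that stage ends in such a set.

**Corollary 3.8.** Let Assumptions 3.1 and 3.2 hold.

(a) If $|c|_{(j)}\le\sqrt a\,e^{-P(j-N)}$ for $j\ge N$, as follows from [9, Assumption 3.9], then

$$
\Delta\lambda\le\frac{d^2\tau^2}{a_0\gamma_0}\Big(N+\frac1P+\frac1P\log_+\frac{2\gamma\sqrt a}{d\tau}\Big).
$$

(b) If $\|z\|_1\le Q\|z\|_\infty$, then $\Delta\lambda\le d^2\tau^2\min\{k,Q^2\}/(a_0\gamma_0)$. This hypothesis holds with $Q=N+(e^P-1)^{-1}$ if $|c|_{(j+1)}\le e^{-P}|c|_{(j)}$ for all $j\ge N$.

(c) If $|c|_{(j)}\le Bj^{-\beta}$ with $\beta>1/2$, then $\Delta\lambda\le C\frac{\beta}{2\beta-1}B^{1/\beta}(d\tau)^{2-1/\beta}$.

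(d) Suppose that $d\ge3$, that $\|A\|\le\Lambda$ with $\Lambda>\gamma$, and that $\|c\|_\infty\ge\rho\sqrt a$ with $\rho>0$. Put

$$
q=\frac{\sqrt\Lambda-\sqrt\gamma}{\sqrt\Lambda+\sqrt\gamma},\qquad \theta=\frac{\log(1/q)}{\log(\sqrt{d-1}/q)} . \tag{3.2}
$$

Then $\Delta\lambda\le C'\tau^{2\theta}$ for $\tau\le1$, where $C'$ depends only on $a,a_0,\gamma,\Lambda,d,\rho$.

The hypothesis in (b) is the inequality used in the proof of (1.1). Since $\min\{k,Q^2\}\le\sqrt kQ$, part (b) and (3.1) strictly improve (1.1) whenever that inequality holds. They also give $O(\tau^2)$ with a constant independent of $k$.

### 3.3. Sharpness of the Bounds

Fix $a,\gamma>0$, an integer $d\ge3$, and $a_0$ with $\max\{a-\gamma,0\}<a_0<a$. Let $w=(w_j)_{j\ge1}$ be a positive nonincreasing sequence. Define $\mathcal W(\tau)$ as the supremum of $\Delta\lambda$ over all dimensions, matrices and runs that satisfy Assumptions 3.1 and 3.2 with these parameters and have $|c|_{(j+1)}\le w_j$ for all $j$. No bound on $\|H\|$ is imposed, just as in (1.1).

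**Theorem 3.9.** If $w$ is summable and $t=d\tau/\gamma$, then as $\tau\to0$,

$$
(1-o(1))\,\mathcal N_w(t)\le\frac{a\gamma}{d^2\tau^2}\,\mathcal W(\tau)\le(1+o(1))\,\mathcal N_w(t/2)\le(2+o(1))\,\mathcal N_w(t).
$$

In particular, for $w_j=Be^{-Pj}$,

$$
\mathcal W(\tau)=(1+o(1))\,\frac{d^2\tau^2\log(1/\tau)}{P\,|\lambda|\,\gamma}.
$$

If $w$ is not summable, then $\liminf_{\tau\to0}\mathcal W(\tau)>0$. The lower bounds hold already for runs started from a single determinant.

The matrices behind Theorem 3.9 have large norm. The next theorem keeps the spectrum bounded.

**Theorem 3.10.** Fix also $\Lambda>\gamma$ and $P>0$, and define $q,\theta$ by (3.2). For all small $\tau$, each of the following occurs for some matrix and run that satisfy Assumptions 3.1 and 3.2, $\|A\|\le\Lambda$ and $\|c\|_\infty^2\ge(1-q^2)a$. Implied constants do not depend on $\tau$.

(a) Each row has at most four nonzeros, $|c|_{(j)}\le|c|_{(1)}e^{-P(j-1)}$, $k\asymp n\asymp\log(1/\tau)$, $\|x^0-c\|=o(1)$, and $\Delta\lambda\gtrsim\tau^2\log(1/\tau)$.

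(b) We have $|c|_{(j)}\lesssim j^{-\beta}$ with $\beta=1/(2-2\theta)$, and $\Delta\lambda\gtrsim\tau^{2\theta}=\tau^{2-1/\beta}$.

(c) We have $|S_0|=O(1)$ and $k\gtrsim\tau^{-2+2\theta}$.

As $\Lambda$ varies, $\theta$ takes every value in $(0,1)$. Hence the orders in Corollary 3.8(a), (c) and (d) are optimal, and no absolute exponent below $2$ works in Theorem 3.6(a).

**Remark 3.11.** For small $\tau$, the examples in (a) satisfy the hypotheses of [9, Theorem 3.13] with $N=1$. Indeed $k>n_z$, and $x^0\in D^+$ by Lemma 3.4 applied to the full index set. The smallness conditions on $\tau$ in [9] hold because $n\tau^2\to0$.

The right side of (1.1) is then $O(\tau^2\sqrt{\log(1/\tau)})$, so (1.1) fails. Its proof assumes that the subvector $z$ inherits the decay of $c$ relative to its own largest entry. An exponential envelope, however, allows of order $\log(1/\tau)$ equal entries of size $\tau$.

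## 4. Technical Proofs

We begin with two facts about any $x$ with $F(x)\le a^2-a_0^2$. By (2.1), such an $x$ is nonzero and

$$
a\ge-R(x)\ge\tfrac12\big(\|x\|^2+a_0^2/\|x\|^2\big).
$$

Hence

$$
R(x)\le-a_0,\qquad a_0^2/(2a)\le\|x\|^2\le2a. \tag{4.1}
$$

Next put $\Delta=R(x)-\lambda\le\gamma-\gamma_0$ and $r=(H-R(x))x$, and let $\Pi$ be the orthogonal projector onto $x^\perp$. The gap gives $\gamma\sin^2\angle(x,c)\le\Delta$. Together with $Hc=\lambda c$, this yields

$$
\|\Pi c\|^2\le\frac{a\Delta}\gamma,\qquad \langle c,x\rangle^2\ge a\|x\|^2\Big(1-\frac\Delta\gamma\Big),\qquad \langle c,r\rangle=-\Delta\langle c,x\rangle. \tag{4.2}
$$

The vectors $c$ and $\Pi c$ agree outside the support of $x$.

### 4.1. Proof of Lemma 3.3

(a) While $j\notin S_l$, every term $|H_{ji}x_i^l|$ is at most $\tau$, because the current value of $x_i$ was tested when it was assigned. When $j$ becomes stored, the discrepancy $(Hx)_j-b_j$ is a sum of at most $d_j$ such terms. For $j\in S_0$ the discrepancy starts at zero. It then stays constant until $j$ is selected, and it is zero from that time on.

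(b) Along coordinate $i$, the objective is $\phi(s)=s^4+2p_1s^2+4p_2s$ up to a constant, where $p_1=H_{ii}+\sum_{j\ne i}(x_j^l)^2$. Put $\sigma=p_1+\alpha^2\le3h$. The equation $\phi'(\alpha)=0$ gives $p_2=-\alpha\sigma$, and therefore

$$
\phi(s)-\phi(\alpha)=(s^2-\alpha^2)^2+2\sigma(s-\alpha)^2,\qquad \tfrac14\phi'(s)=s(s^2-\alpha^2)+\sigma(s-\alpha).
$$

Minimality forces $\sigma\ge0$: take $s=-\alpha$ if $\alpha\neq0$, and let $s\to0$ otherwise.

Now set $s=x_i^l$. Cauchy–Schwarz gives $g_i(x^l)^2\le(s^2+\sigma/2)\delta_l\le4h\delta_l$. The second inequality follows from

$$
|s|\,\big||s|-|\alpha|\big|\le|s^2-\alpha^2|,\qquad \big||s|-|\alpha|\big|\le|s-\alpha| .
$$

Finally, $\delta_l=0$ forces $s^2=\alpha^2$. ∎

### 4.2. Proof of Lemma 3.4

We have $\mu_W\le R(x^0)\le-a_0$, and Cauchy interlacing gives the claim about the other eigenvalues. Write $\mu=\mu_W$ and $R=R(x)$, and let $x_\perp$ be the component of $x$ orthogonal to $y_W$. Then

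$$
F(x)-F(y_W)=2x^\top(H-\mu)x+(\|x\|^2+\mu)^2\ge2\gamma_0\|x_\perp\|^2+(\|x\|^2+\mu)^2 .
$$

Also

$$
\min_\pm\|x\pm y_W\|\le2\|x_\perp\|+\big|\|x\|-\|y_W\|\big|\le2\|x_\perp\|+\big|\|x\|^2+\mu\big|/\sqrt{a_0}.
$$

Cauchy–Schwarz gives the left inequality.

The matrix $(H_{WW}-\mu)(H_{WW}-\lambda-\gamma)$ is positive semidefinite. This gives Temple's classical inequality

$$
\|(H_{WW}-R)x\|^2\ge(R-\mu)(\lambda+\gamma-R)\|x\|^2. \tag{4.3}
$$

The decomposition $g(x)_W=(H_{WW}-R)x+(R+\|x\|^2)x$ is orthogonal, so

$$
\|g(x)_W\|^2\ge\|x\|^2\big[\gamma_0(R-\mu)+(R+\|x\|^2)^2\big].
$$

By (2.1), $F(x)-F(y_W)\le2a(R-\mu)+(R+\|x\|^2)^2$. The right inequality now follows from (4.1). ∎

### 4.3. Proof of Lemma 3.5

We bound displacements by decreases of $F$, as Sakai [12] did for products of projections. The use of times with a small greedy gradient comes from Jones [7], and Step 5 is the Rademacher–Menshov dyadic argument (see [11]). The additional difficulties here are nonconvexity and the inexact gradient at first visits.

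Put $r_0=\kappa/(18\sqrt a)$ and $\varepsilon_0=\kappa r_0^2/3$. The numbers $F(y_{V_l})\in[0,a^2]$ are nonincreasing in $l$. Thus $\{0,\dots,T\}$ splits into at most $C$ intervals on which $\lfloor F(y_{V_l})/\varepsilon_0\rfloor$ is constant. It suffices to treat one such interval $[l_0,l_1]$ and add the resulting bounds.

Let $U=V_{l_0}$, $W=V_{l_1}$ and $G=F(y_U)$, so that $G-F(y_W)<\varepsilon_0$. Split the interval into an initial part $J_1$, where $F_l\ge G$, and a final part $J_2$, where $F_l<G$.

**Step 1: the part $J_1=[l_0,m]$.** Let $l\in[l_0,m)$ be a revisit with $\delta_l>0$. Lemma 3.4 gives

$$
0<F_l-G\le F_l-F(y_{V_l})\le CK\eta_l^2 .
$$

By Lemma 3.3,

$$
\big||x_{i_l}^{l+1}|-|x_{i_l}^l|\big|\le\frac{\delta_l}{\eta_l}\le C\sqrt K\Big(\sqrt{F_l-G}-\sqrt{F_{l+1}-G}\Big).
$$

Let $u_j$ be the sum of these changes at coordinate $j$. Telescoping gives $\|u\|_1\le C\sqrt K$. The remaining revisits preserve all moduli, and first visits cannot decrease one. Hence $|x^l_j|\le u_j+|x_j^m|$ on $J_1$, and $\|x^m\|\le C$.

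**Step 2: convexity on $J_2$.** By Lemma 3.4, the vector $y_U$ and all $x^l$ with $l\in J_2$ lie within $r_0\le\|y_W\|/18$ of $y_W$ or $-y_W$. We claim that the sign is the same for all these iterates.

Suppose not. After choosing the signs of $y_W$ and $y_U$, there are $l,l+1\in J_2$ such that $x^l$, $-x^{l+1}$ and $y_U$ are all within $r_0$ of $y_W$. By (2.1), $F<G$ implies $R<\mu_U$. So $x^l$ and $-x^{l+1}$ belong to

$$
\{p\in\mathbb R^W:\ p^\top(H_{WW}-\mu_U)p<0,\ \langle p,y_W\rangle>0\}.
$$

The matrix $H_{WW}-\mu_U$ has one negative eigenvalue, with eigenvector $y_W$, and its other eigenvalues are positive. The displayed set is therefore a convex cone.

It contains $p=(x^l-x^{l+1})/2$, which is a multiple of $e_i$ for $i=i_l$. Thus $H_{ii}<\mu_U$, so $i\notin U$ and $\langle p,y_U\rangle=0$. This is impossible, because both vectors are within $r_0$ of $y_W$.

The iterates of $J_2$ therefore lie in one ball of radius $r_0$ in $\mathbb R^W$. At its center, the restriction of $\frac14\nabla^2F=H+\|x\|^2I+2xx^\top$ to $W$ is at least $\kappa I$. Within the ball it changes in norm by at most $9\sqrt a\,r_0=\kappa/2$. Hence, for $l,m\in J_2$,

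$$
\kappa\|x^l-x^m\|^2\le F_l-F_m-4\langle g(x^m),x^l-x^m\rangle. \tag{4.4}
$$

Since $g_{i_l}(x^{l+1})=0$, the step lengths $s_l=\|x^{l+1}-x^l\|$ inside $J_2$ satisfy

$$
\kappa s_l^2\le\delta_l. \tag{4.5}
$$

For an interval $I=[l,m]\subseteq J_2$, put

$$
\varepsilon_I=F_l-F_m,\qquad \omega^I_j=\max_{t,t'\in I}|x^t_j-x^{t'}_j| .
$$

Let $M\ge1$ be the least number such that $\|\omega^I\|^2\le M\varepsilon_I$ for all these intervals. It is finite, because there are finitely many intervals and $\varepsilon_I=0$ forces $\omega^I=0$ by (4.5). Put $L=\lceil\log_2(2K)\rceil$. We will show that $M\le CL^6$.

**Step 3: intervals ending with a small gradient.** Suppose that $\eta_m\le2\eta_t$ for every revisit $t\in[l,m)$. We claim that

$$
\|x^m-x^l\|^2\le C\sqrt M\,\varepsilon_I. \tag{4.6}
$$

By (4.4), it suffices to bound $\sum_{t=l}^{m-1}s_t|g_{i_t}(x^m)|$. A revisit contributes at most $s_t\eta_m\le2s_t\eta_t\le C\delta_t$, by Lemma 3.3 and (4.5).

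At a first visit $t$ with $i=i_t$, we have $g_i(x^{t+1})=0$. Therefore

$$
|g_i(x^m)|=|g_i(x^m)-g_i(x^{t+1})|\le(|H|\omega^I)_i+2a\,\omega_i^I+2\sqrt{2a}\,\|\omega^I\|\,|x_i^m| .
$$

As a vector indexed by $i$, the right side has norm at most $C\|\omega^I\|$. First visits have distinct indices. By Cauchy–Schwarz and (4.5), their total contribution is at most $C\sqrt{\varepsilon_I}\,\|\omega^I\|\le C\sqrt M\varepsilon_I$. This proves (4.6).

**Step 4: arbitrary intervals.** Let $I=[l,m]$ have $\varepsilon_I>0$, and put $\vartheta_\nu=2^{\nu-L}\sqrt{4h\varepsilon_I}$ for $0\le\nu\le L$. Every revisit $t\in[l,m)$ has $\eta_t\le\vartheta_L$. Let $t_\nu$ be the last revisit in $[l,m)$ with $\eta_t\le\vartheta_\nu$, and set $t_\nu=l$ if there is none. The times $t_0\le\dots\le t_L$ cut $I$ into $L+2$ pieces.

- If $t_0>l$, then $x^{t_0}-x^l$ is supported in $V_{t_0}$. On that set $g(x^{t_0})$ has norm at most $\sqrt K\vartheta_0\le C\sqrt{\varepsilon_I}$. So (4.4) gives $\|x^{t_0}-x^l\|^2\le C\varepsilon_I$.
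- If $t_{\nu-1}<t_\nu$, then Step 3 applies to $[t_{\nu-1}+1,t_\nu]$. Adding the one remaining step by (4.5) gives $\|x^{t_\nu}-x^{t_{\nu-1}}\|^2\le C\sqrt M(F_{t_{\nu-1}}-F_{t_\nu})$.
- The steps in $[t_L,m)$ have distinct indices, so $\|x^m-x^{t_L}\|^2\le\varepsilon_I/\kappa$.

Cauchy–Schwarz now gives, for all $l\le m$ in $J_2$,

$$
\|x^m-x^l\|^2\le B\,(F_l-F_m),\qquad B=CL\sqrt M. \tag{4.7}
$$

**Step 5: coordinatewise maxima.** Again let $I=[l,m]$ have $\varepsilon_I>0$. For $0\le\nu\le L$, partition $I$ into blocks according to the value of $\lfloor2^{\nu-1}(F_l-F_t)/\varepsilon_I\rfloor$. Let $\pi_\nu(t)$ be the first time in the block of $t$, so that $\pi_0(t)=l$.

Each block at level $\nu-1$ splits into at most two blocks. It therefore produces at most one nonzero difference $x^{\pi_\nu(t)}-x^{\pi_{\nu-1}(t)}$, and both times lie in that block. Summing (4.7) over the blocks gives

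$$
\sum_j\max_{t\in I}\big|x_j^{\pi_\nu(t)}-x_j^{\pi_{\nu-1}(t)}\big|^2\le B\varepsilon_I .
$$

Within a block at level $L$, the value of $F$ drops by at most $\varepsilon_I/K$. Thus $|x_j^t-x_j^{\pi_L(t)}|^2\le B\varepsilon_I/K$, and at most $K$ coordinates ever move. The triangle inequality yields

$$
\|\omega^I\|\le2(L+1)\sqrt{B\varepsilon_I}.
$$

By the minimality of $M$ we get $M\le CL^3\sqrt M$, so $M\le CL^6$. On $J_2$ we have $|x_j^l|\le|x_j^{l_1}|+\omega_j^{J_2}$, and the vector on the right has norm at most $CL^3$. ∎

### 4.4. Proof of Theorem 3.6

(a) Choose $T$ with $S_T=S$ and apply Lemma 3.5. If $j\in S\setminus S_0$, then $|H_{ji}|(u_i+v_i)>\tau$ for some $i$. Hence $(|H|u)_j>\tau/2$ or $(|H|v)_j>\tau/2$. Counting these indices gives

$$
K\le|S_0|+\frac{2h\|u\|_1}\tau+\frac{4h^2\|v\|^2}{\tau^2}\le|S_0|+\frac K2+C\tau^{-2}\log^6(2K).
$$

If $K>4|S_0|$, it follows that $K\le C\tau^{-2}\log^6(2K)$. Since $\log^6(2K)\le C\sqrt K$, we first obtain $K\le C\tau^{-4}$. Substituting this in the logarithm proves (a).

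(b) Once $V_l=V$, every step is a revisit. Lemmas 3.3 and 3.4 give

$$
F_l-F(y_V)\le Ck\eta_l^2\le Ck\delta_l,
$$

which is the stated contraction. Convergence up to sign follows from Lemma 3.4.

(c) The first inequality follows from (2.1). Put $\mathcal E=\sum_j\min\{c_j^2,d^2\tau^2\}$. At a revisit $l$, use the notation of (4.2) with $x=x^l$, and set $\xi=Hx-b^l$ and $e=\|\tilde g^l\|$. By Lemma 3.3, $\xi$ vanishes on $V_l$, $\|\xi\|_\infty\le d\tau$, and $e^2\le4hK\delta_l$.

Since $\xi\perp x$, we have $r=\Pi g(x)=\Pi\tilde g^l+\xi$. Also $r=\Pi Ax$, so $\|r\|^2\le2h\,x^\top Ax\le C\Delta$. Hence $\|\xi\|\le e+C\sqrt\Delta$.

Split $\langle c,\xi\rangle$ according to $Y=\{j:|c_j|>d\tau\}$. By (4.2),

$$
\Delta|\langle c,x\rangle|\le\big(e+d\tau\sqrt{|Y|}\big)\|\Pi c\|+\|c_{Y^c}\|\,\|\xi\|\le C(e+\sqrt{\mathcal E})\sqrt\Delta+e\sqrt{\mathcal E}.
$$

As $|\langle c,x\rangle|\ge1/C$, we obtain $\Delta\le C(e^2+\mathcal E)$. Moreover, $(R(x)+\|x\|^2)\|x\|^2=\langle\tilde g^l,x\rangle$. So (2.1) gives

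$$
F_l\le2a\Delta+Ce^2\le C\mathcal E+CK\delta_l .
$$

The positive part of $F_l-C\mathcal E$ therefore contracts by a factor $1-1/(CK)$ at each revisit. It never increases, and there are at most $K$ first visits. This proves (c). ∎

### 4.5. Proof of Theorem 3.7

Write $y=y_V$, $\Delta=\Delta\lambda$ and $r=(H-\mu_V)y$. Then $r$ vanishes on $V$. For $j\notin V$ and all large $l$, Lemma 3.3 gives $|(Hx^l)_j|\le\eta_l+d_j\tau$, and $\eta_l\to0$. Hence

$$
|r_j|\le d_j\tau\le d\tau\qquad(j\notin V).
$$

This includes the indices that are stored but never selected.

By symmetry of $H$ we have $\sum_jd_j\le dk$, so $\|r\|^2\le kd^2\tau^2$. Inequality (4.3) for the full index set gives $\Delta(\gamma-\Delta)(a-\Delta)\le\|r\|^2$. This is the first bound.

For the other two, put

$$
\chi=\sqrt{(1-\Delta/a)(1-\Delta/\gamma)},\qquad t=\frac{d\tau}{\chi\gamma},\qquad E=\frac{a\Delta}\gamma .
$$

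Since $\|y\|^2=a-\Delta$, (4.2) gives $a\chi\Delta\le|\langle c,r\rangle|\le d\tau\|z\|_1$. Combined with the first inequality of (4.2), this reads

$$
\|z\|^2\le E\le t\|z\|_1. \tag{4.8}
$$

It follows that $E\le t^2\|z\|_1^2/\|z\|^2$. It also follows that

$$
E=2E-E\le\sum_j\big(2t|z_j|-z_j^2\big)\le\sum_j\min\{t^2,2t|z_j|\}\le t^2\,\mathcal N_c\Big(\frac{d\tau}{2\gamma}\Big).
$$

Multiplying by $\gamma/a$ gives the remaining bounds. Finally, $\Delta\le a-a_0$ implies $(a-\Delta)(\gamma-\Delta)\ge a_0\gamma_0$. ∎

### 4.6. Proof of Corollary 3.8

For (a), apply Theorem 3.7 with

$$
\mathcal N_c(t)\le N+\int_0^\infty\min\{1,\sqrt a\,e^{-Ps}/t\}\,ds\le N+\frac{1+\log_+(\sqrt a/t)}P .
$$

For (b), use $\|z\|_\infty\le\|z\|$ in Theorem 3.7. Under the ratio condition, at most $N-1$ entries of $z$ have rank below $N$ in $c$. The magnitudes of the others sum to at most $\|z\|_\infty/(1-e^{-P})$.

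For (c) and (d), let $l\to\infty$ in Theorem 3.6(c) to get $\Delta\lambda\le C\mathcal E$. Part (c) follows from

$$
\mathcal E\le\int_0^\infty\min\{B^2s^{-2\beta},d^2\tau^2\}\,ds=\frac{2\beta}{2\beta-1}B^{1/\beta}(d\tau)^{2-1/\beta}.
$$

For (d) we use the polynomial method of Demko, Moss and Smith [3]. For each $m\ge0$, a rescaled Chebyshev polynomial $p$ of degree $m$ satisfies $p(0)=1$ and $|p|\le2q^m$ on $[\gamma,\Lambda]$. If $|c_i|=\|c\|_\infty$, then

$$
\|p(A)e_i-c_ic/a\|\le2q^m .
$$

The vector $p(A)e_i$ is supported within graph distance $m$ of $i$, hence on at most $3(d-1)^m$ indices. Thus

$$
\mathcal E\le3(d-1)^md^2\tau^2+4aq^{2m}/\rho^2 .
$$

Take the least $m$ with $(q/\sqrt{d-1})^m\le\tau$. Both terms are then $O(\tau^{2\theta})$. The constant has the stated dependence because $h\le\sqrt{d+1}\max\{a,\Lambda\}$. ∎

## 5. Worst-Case Examples

All examples are rescaled Laplacians of electrical networks (see [4]). Take a graph with edge weights $\omega_{ij}>0$ and a positive vector $c$ with $\|c\|^2=a$. Writing $x_i=c_iv_i$, define

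$$
x^\top Ax=\sum_{\{i,j\}}\omega_{ij}(v_i-v_j)^2,\qquad H=A-aI. \tag{5.1}
$$

Then $A\succeq0$ and $Ac=0$. Moreover,

$$
H_{ij}=-\frac{\omega_{ij}}{c_ic_j}\ \text{ on edges},\qquad c_i(Ax)_i=\sum_j\omega_{ij}(v_i-v_j).
$$

The following comparison lemma controls a whole run, whatever the order of the updates.

**Lemma 5.1.** Let $H$ be given by (5.1), let $U\supseteq S_0$, and let $\bar x\ge|x^0|$ entrywise. Suppose that every $i\in U$ satisfies

$$
\bar x_i^2\ge a+\sqrt{F_0}\qquad\text{or}\qquad(A\bar x)_i>\sqrt{F_0}\,\bar x_i .
$$

Suppose also that $|H_{ji}|\bar x_i\le\tau$ for all $i\in U$ and $j\notin U$. Then $S_l\subseteq U$ and $|x^l|\le\bar x$ for all $l$.

*Proof.* We use induction on $l$. Let $i=i_l\in U$. By (2.1), $\big|\|x^{l+1}\|^2-a\big|\le\sqrt{F_0}$. In the first case this gives $|\alpha|\le\bar x_i$ directly. In the second case, $g_i(x^{l+1})=0$ gives

$$
(A_{ii}-\sqrt{F_0})|\alpha|\le\sum_{j\ne i}|A_{ij}|\bar x_j<(A_{ii}-\sqrt{F_0})\bar x_i .
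$$

The strict inequality forces $A_{ii}>\sqrt{F_0}$, so again $|\alpha|\le\bar x_i$. Hence no index outside $U$ passes the threshold. ∎

### 5.1. Proof of Theorem 3.9

**Upper bound.** We have $\mathcal N_c(t/2)\le1+\mathcal N_w(t/2)$ and $\mathcal N_w(t/2)\to\infty$. Also $t^2\mathcal N_w(t/2)\le2t\|w\|_1\to0$. Theorem 3.7 therefore shows first that $\Delta\lambda\to0$ uniformly, and then gives the stated bound.

**Construction.** Fix $0<\epsilon\le1/2$ and an integer $s\ge1$. Put

$$
z_j=\min\{w_j,(1-\epsilon)^2t\}\quad(j\le s),\qquad \Sigma=d\tau\sum_{j\le s}z_j .
$$

Assume that $\Sigma\le\Sigma_0$, where $\Sigma_0>0$ is small and depends only on $\epsilon,a,a_0,\gamma$.

Let $U=\{0,1,\dots,m\}$ be a path with $m=ds$. Give its first edge the weight $4\Sigma/\epsilon$ and its other edges the weight $4m\Sigma/\epsilon$. Divide $\{1,\dots,m\}$ into $s$ groups of size $d$. Join a new vertex $j'$ to each vertex of the $j$th group, with weight $(1-\epsilon)\tau z_j$. All degrees are at most $d$.

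Set $c_{j'}=z_j$ and $c_i=\zeta$ for $1\le i\le m$, and determine $c_0>0$ by $\|c\|^2=a$. The number $\zeta>0$ is chosen last, as small as needed. The weights do not depend on it.

Since $\sum_jz_j^2\le\Sigma/\gamma$, we have $c_0^2\ge a-\Sigma/\gamma-m\zeta^2\ge a/2$. The envelope condition holds once $\zeta\le w_{s+m}$.

**The gap.** Let $v_*=\max_{i\in U}|v_i-v_0|$. The reciprocals of the path weights sum to at most $\epsilon/(2\Sigma)$. By Cauchy–Schwarz, the path contributes at least $2\Sigma v_*^2/\epsilon$ to (5.1).

The other weights sum to at most $\Sigma$. On those edges use

$$
(v_{j'}-v_i)^2\ge(1-\epsilon)(v_{j'}-v_0)^2-v_*^2/\epsilon .
$$

This gives

$$
x^\top Ax\ge(1-\epsilon)^2d\tau\sum_jz_j(v_{j'}-v_0)^2+\frac\Sigma\epsilon v_*^2. \tag{5.2}
$$

Now $(1-\epsilon)^2d\tau\ge\gamma z_j$, and $\Sigma/\epsilon\ge\gamma m\zeta^2$ for small $\zeta$. So $x^\top Ax\ge\gamma\|x\|^2$ whenever $x_0=0$. Assumption 3.1 follows from the Courant–Fischer theorem.

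**The run.** Start from $x^0=\sqrt a\,e_0$ with $S_0=\{0,1\}$. Then $F_0=2a\omega_{01}/c_0^2\le16\Sigma/\epsilon$. For small $\Sigma_0$ and $\zeta$, Assumption 3.2 holds and

$$
c_0^2(1+\epsilon/2)^2\ge a+\sqrt{F_0}.
$$

Define $\psi$ on $U$ by $\psi_0=0$ and $\omega_{i-1,i}(\psi_i-\psi_{i-1})=m-i+1$. Put $\sigma=\epsilon/(2\psi_m)$. Let $\bar x_i=c_i(1+\epsilon/2+\sigma\psi_i)$ on $U$, and let $\bar x=0$ elsewhere.

For $1\le i\le m$ we have $(A\bar x)_i\ge\sigma/\zeta$, which exceeds $\sqrt{F_0}\,\bar x_i$ for small $\zeta$. Also $|H_{j'i}|\bar x_i\le(1-\epsilon)(1+\epsilon)\tau\le\tau$. Lemma 5.1 shows that no vertex $j'$ is ever stored.

The limit $y=y_V$ satisfies $|y|\le\bar x$ and $\|y\|^2\ge a_0$. Hence, for small $\zeta$,

$$
y_0^2\ge\|y\|^2-4m\zeta^2\ge(1-\epsilon)\|y\|^2 .
$$

Applying (5.2) to $y$, for which $v_{j'}=0$ and $v_0^2\ge y_0^2/a$, gives

$$
\Delta\lambda\ge(1-\epsilon)^3\,\Sigma/a. \tag{5.3}
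$$

**Choice of $s$.** If $w$ is summable, then $\Sigma\le d\tau\|w\|_1\le\Sigma_0$ for small $\tau$ and every $s$. For large $s$ we have $\Sigma\ge(1-\epsilon)^3d\tau t\,\mathcal N_w(t)$. Since $\epsilon$ is arbitrary, (5.3) gives the lower bound. For $w_j=Be^{-Pj}$, both $\mathcal N_w(t)$ and $\mathcal N_w(t/2)$ equal $P^{-1}\log(1/\tau)+O(1)$.

If $w$ is not summable, take $\epsilon=1/2$. Then $\Sigma\to\infty$ as $s\to\infty$, in increments of at most $d\tau t$. For small $\tau$ we can choose $s$ with $\Sigma_0/2\le\Sigma\le\Sigma_0$, and (5.3) completes the proof. ∎

### 5.2. Proof of Theorem 3.10

Take a tree with root $0$ and height $m$. Suppose that the sum of $c_j^2$ over the children of any vertex $i$ is at most $q^2c_i^2$. Summing over depths gives $c_0^2\ge(1-q^2)a$.

Give the edge from $j$ to its parent $\pi(j)$ the weight $\sigma c_j^2$, where $\sigma=(\sqrt\Lambda+\sqrt\gamma)^2/4$. Then

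$$
x^\top Ax=\sigma\|(E-T)x\|^2,\qquad (Ex)_j=x_j,\quad (Tx)_j=\frac{c_j}{c_{\pi(j)}}x_{\pi(j)}\quad(j\ne0).
$$

The $n-1$ singular values of $E$ equal $1$, and $\|T\|\le q$. So $A$ has $n-1$ eigenvalues in $[\sigma(1-q)^2,\sigma(1+q)^2]=[\gamma,\Lambda]$.

We start from the restriction $x^0$ of $c$ to a set $V_0$, and let $S_0$ consist of $V_0$ and its neighbors. By (2.1), $F_0=O(\|c-x^0\|^2)$.

Put $B=\sqrt{2/(1-q^2)}$, $\tau'=\tau/(2B\sigma)$ and $\bar x_i=Bc_i(1+\operatorname{depth}(i)/m)$. Then $\bar x_0^2\ge2a$, and for $j\ne0$,

$$
(A\bar x)_j\ge\frac{\sigma(1-q^2)}{2m}\,\bar x_j,\qquad |H_{j\pi(j)}|\,\bar x_{\pi(j)}\le2B\sigma c_j .
$$

Let $Z$ be a set of leaves outside $S_0$ on which $c_j\le\tau'$. If $m\|c-x^0\|$ is small enough, then Assumption 3.2 holds and Lemma 5.1 applies with $U=Z^c$. By (4.8),

$$
\Delta\lambda\ge\gamma\|c_Z\|^2/a. \tag{5.4}
$$

(a) Put $\varrho=\min\{q/2,e^{-P}\}$, and let $s$ be the least integer with $\sqrt a\,\varrho^{3s}\le\tau'$. Take a path $0,\dots,2s$ with $c_i=c_0\varrho^i$. Attach one leaf of value $c_0\varrho^{3s}$ to each of $s+1,\dots,2s$, and let $Z$ be the set of these leaves.

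The condition on children holds because $2\varrho^2\le q^2$. There are $3s+1$ vertices, and $|c|_{(j)}\le c_0\varrho^{j-1}$. With $V_0=\{0,\dots,s\}$ we have $k>s$ and $m\|c-x^0\|=O(s\varrho^s)\to0$. So (5.4) gives

$$
\Delta\lambda\gtrsim s\varrho^{6s}\asymp\tau^2\log(1/\tau).
$$

(b) Put $\varrho=q/\sqrt{d-1}$, so that $q=\varrho^\theta$ and $\varrho=(d-1)^{-\beta}$. Take the complete $(d-1)$-ary tree with $c_i=c_0\varrho^{\operatorname{depth}(i)}$. A vertex of depth $p$ has rank at most $2(d-1)^p$, so $|c|_{(j)}\lesssim j^{-\beta}$.

Let the height $m$ be the least integer with $\sqrt a\,\varrho^m\le\tau'$. Let $Z$ be the set of all leaves, and let $V_0$ consist of the vertices of depth at most $m-2$. Then $m\|c-x^0\|=O(mq^m)\to0$, and (5.4) gives $\Delta\lambda\gtrsim q^{2m}\asymp\tau^{2\theta}$.

(c) Use the same family of complete trees. Let $V_0$ consist of the vertices up to a fixed depth, large enough that Assumption 3.2 holds for every height. Then $|S_0|=O(1)$.

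Corollary 3.8(d) and (4.8) give $\|c_{V^c}\|^2\le C''\tau^{2\theta}$, with $C''$ independent of the height. Choose the largest height $m$ with $(1-q^2)aq^{2m}\ge2C''\tau^{2\theta}$. The leaves have equal coefficients and total squared mass $c_0^2q^{2m}$, so $V$ contains at least half of them. Since $\varrho^m\asymp\tau$,

$$
k\ge\tfrac12(d-1)^m=\tfrac12(q/\varrho)^{2m}\asymp\tau^{-2+2\theta}.\qquad∎
$$

## 6. Conclusion

For a simple negative ground-state energy and a start below the nonminimal critical values, the compression error of CDFCI is controlled by $d^2\tau^2/(|\lambda|\gamma)$ times an effective count of the coefficients at scale $d\tau/\gamma$. This description is asymptotically sharp in the worst case. Under an exponential envelope the count is logarithmic, so that hypothesis alone does not justify a purely quadratic extrapolation in $\tau$. For bounded absolute row sums, the threshold also bounds the storage and the number of steps needed to reach the error bound, independently of the dimension.

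We have not optimized the power of the logarithm in the storage bound. It also remains open whether rapid decay of the ground state forces much smaller storage.
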